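# Ridge Systems in a Single Loop: A Short Proof of the LiSSA-Sample Solver Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast quadratic solver theorem of Agarwal, Bullins and Hazan bounds the time needed to solve a positive definite system $A\mathbf x=\mathbf b$ with $A=\sum_{i=1}^m(\mathbf v_i\mathbf v_i^\top+\lambda I)$. Its proof, as corrected in an erratum, builds a preconditioner by recursive leverage score sampling and inverts it approximately with accelerated SVRG. We give a short, self-contained proof of the same running time guarantee using a different algorithm, which has one loop and no preconditioner. Given $0<\mu\le\lambda_{\min}(A)$, it reaches error $\varepsilon$ with high probability in $\tilde O\big((m+\sqrt{d\operatorname{tr}(A)/\mu})\,d\log(1/\varepsilon)\big)$ arithmetic operations. The analysis consists of the scalar Hoeffding inequality and one potential function.

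## 1 Introduction

The Newton steps of LiSSA-Sample (Agarwal, Bullins and Hazan, 2017) require solving systems

$$A\mathbf x=\mathbf b,\qquad A=\sum_{i=1}^m A_i\succ0,\qquad A_i=\mathbf v_i\mathbf v_i^\top+\lambda I,$$

where $\mathbf v_i,\mathbf b\in\mathbb R^d$ and $\lambda\ge0$. Theorem 15 of that article, whose algorithm and proof were corrected in an erratum, says that with probability $1-\delta$ one can find a vector within distance $\varepsilon$ of $A^{-1}\mathbf b$ in time

$$\tilde O\Big(md\log\tfrac1\varepsilon+\big(d+\sqrt{\hat\kappa d}\,\big)\,d\log^2\tfrac1\varepsilon\Big).\tag{1}$$

Here $\hat\kappa$ is a finite-sum condition number (see Section 2.1). The gain over accelerated finite-sum methods is that $d$ replaces $m$ under the square root.

We prove this guarantee without sampling a smaller matrix.

**Theorem 1 (Informal).** *Given $\lambda_{\min}(A)$, or a lower bound within a constant factor of it, Algorithm 1 finds a vector within distance $\varepsilon$ of $A^{-1}\mathbf b$ with probability $1-\delta$ in time*

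$$\tilde O\Big(\big(m+\sqrt{d\operatorname{tr}(A)/\lambda_{\min}(A)}\,\big)\,d\log\tfrac1\varepsilon\Big).$$

*This is within the bound (1).*

The formal statement is Theorem 3. Algorithm 1 replaces Algorithm 4 of the erratum, which also uses the value of $\lambda_{\min}(A)$. The sharper form of the running time is already known (Agarwal et al., 2017). Our contribution is the proof.

### 1.1 Overview of Techniques

The argument has two steps.

- A randomized Hadamard transform rewrites $A$ *exactly* as $\frac1n\sum_j\mathbf a_j\mathbf a_j^\top$ with $n=O(m+d)$. Up to a logarithm, every $\mathbf a_j$ has squared length at most $\operatorname{tr}A$ in the Euclidean norm, and at most $d$ in the norm of $A^{-1}$. No terms are discarded, so no matrix concentration is needed.
- We run Nesterov's method with the SAGA gradient estimate on this sum. The potential measures one sequence in the Euclidean norm and the other in the norm of $A^{-1}$. The two length bounds are precisely what controls the noise in these norms, and the second is the source of the $d$ under the square root.

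The matrix $A^{-1}$ appears only in the analysis.

### 1.2 Comparison with Related Work

*Earlier Proofs.* The original proof obtains a spectral approximation $B$ of $A$ by the repeated halving method of Cohen et al. (2015). It solves systems in $B$ by accelerated SVRG (Lin et al., 2015) and tracks the resulting errors through an outer iteration. Agarwal et al. (2017) sharpen the bound with another leverage score scheme. They also point out the simplest earlier route we know, which is to obtain $B$ from a subspace embedding. That route still needs an embedding theorem, a convergence theorem for an accelerated finite-sum solver, and an inexact outer iteration. Table 1 summarizes the comparison.

| Proof | Treatment of the data | Iteration |
|---|---|---|
| Article and erratum | Recursive leverage score sampling, matrix concentration | Preconditioned descent around Catalyst around SVRG |
| Agarwal et al. (2017) | Leverage score estimates along a regularization path, matrix concentration | Preconditioned descent around proximal point around accelerated coordinate descent |
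| Embedding route | Subspace embedding theorem | Preconditioned descent around an accelerated finite-sum solver |
| This paper | Scalar Hoeffding inequality | One loop, analyzed in full in Lemma 5 |

*Table 1: Ingredients of proofs of (1).*

*Accelerated Stochastic Methods.* The momentum scheme is due to Nesterov (1983). Its use with two norms, and the first two terms of our potential, come from work on least squares by Jain et al. (2018). Related analyses are given by Liu and Wright (2016), Gower et al. (2018) and Even et al. (2021, Theorem 4). These results converge linearly to the solution when the stochastic gradient vanishes there, which is not the case for a general $\mathbf b$. We remove the remaining noise with the table of SAGA (Defazio et al., 2014), whose usual error term is the third term of our potential. Driggs et al. (2019) also accelerate SAGA without negative momentum, for general convex sums.

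*Hadamard Preprocessing.* The transform and its flattening property are due to Ailon and Chazelle (2009); see also Tropp (2011). It has been combined with variance-reduced Newton steps (Dereziński, 2022) and with block projection methods (Dereziński and Yang, 2024), including accelerated ones (Dereziński et al., 2025). Those methods solve an auxiliary linear system within each step.

Each ingredient is therefore known. What we add is the observation that the SAGA term fits directly into the two-norm potential, so that after flattening a single inequality gives (1). We are not aware of an earlier proof along these lines.

### 1.3 Discussion

Keeping Algorithm 4 would allow only a modest simplification. Its errors satisfy $\mathbf e_{t+1}=(I-\frac14B^{-1}A)\mathbf e_t+\boldsymbol\xi_t$, where $\boldsymbol\xi_t$ comes from the inner solve. Since $\frac12B\preceq A\preceq2B$, the textbook estimate for Richardson iteration gives

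$$\|\mathbf e_K\|_B\le(7/8)^K\|\mathbf e_0\|_B+8\max_t\|\boldsymbol\xi_t\|_B.$$

This can replace the descent calculation of the erratum. It leaves untouched the construction of $B$ and the inner solver, where most of the work lies, and that is why we change the algorithm.

The Hadamard transform makes the data dense. This costs nothing in (1), but we do not recover the sparsity-dependent refinements of Agarwal et al. (2017).

### 1.4 Organization of the Paper

Section 2 fixes notation and compares condition numbers. Section 3 contains the algorithm and its complete analysis.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\mathbf x\|_M^2=\mathbf x^\top M\mathbf x$, and $\mathbf x^*=A^{-1}\mathbf b$. Time is counted in exact arithmetic operations. The notation $\tilde O$ hides logarithms of $m$, $d$, $1/\delta$, $\|\mathbf b\|$, $1/\lambda_{\min}(A)$ and the condition number. The dependence on $\log(1/\lambda_{\min}(A))$ is also present in the erratum, through its tolerance $\tilde\varepsilon$.

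*Hoeffding's Inequality* (Hoeffding, 1963). For independent uniform signs $\xi_i$, a vector $\mathbf c$ and $L>0$,

$$\Pr\Big[\big(\textstyle\sum_i\xi_ic_i\big)^2>L\|\mathbf c\|^2\Big]\le2e^{-L/2}.$$

*Hadamard Matrices.* For $n$ a power of two, set $H_1=(1)$ and $H_{2n}=\begin{pmatrix}H_n&H_n\\H_n&-H_n\end{pmatrix}$. The entries of $H_n$ are $\pm1$, and $H_n^\top H_n=nI$. The recursion multiplies a vector by $H_n$ in $O(n\log n)$ operations.

### 2.1 Definition of Condition Numbers

We are given a number $0<\mu\le\lambda_{\min}(A)$, and we put

$$\kappa=\operatorname{tr}(A)/\mu\ \ge d.$$

The parameter in (1) is written $\kappa_{\rm sample}(A)$ in the article and $\kappa(A)$ in the erratum. It enters as the condition number in the cost of accelerated SVRG on a sample of the $A_i$. As Section 2.1 of the article explains, SVRG is governed by the finite-sum condition number rather than by $\lambda_{\max}/\lambda_{\min}$. For a sample $B=\sum_{i\in S}w_iA_i$ with weights $w_i>0$, this number is

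$$\hat\kappa(B)=\frac{|S|\max_{i\in S}w_i\|A_i\|}{\lambda_{\min}(B)}.$$

The following fact is used only to compare our bound with (1). It applies whether $\hat\kappa$ refers to the full sum, the sample actually used, or a worst-case sample.

**Fact 2.** *Let $\mu=\lambda_{\min}(A)$. Then $\kappa\le4(\hat\kappa+d)$ in each of the following cases:*

1. *$\hat\kappa=\hat\kappa(B)$ for a sample with $\frac12B\preceq A\preceq2B$, such as $B=A$;*
2. *$\hat\kappa$ is the maximum of $\hat\kappa(B)$ over all unweighted samples of a given size.*

**Proof.** We may assume $\hat\kappa<\infty$. Since $\operatorname{tr}A_i\le\|A_i\|+d\lambda$ and $\lambda\sum_iw_i\le\lambda_{\min}(B)$, each sample in question satisfies $\operatorname{tr}(B)\,I\preceq(\hat\kappa+d)B$. In the first case, passing from $B$ to $A$ loses a factor of 2 on each side. In the second, add the inequalities over all samples of the given size, whose sum is a multiple of $A$. ∎

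## 3 A Single-Loop Quadratic Solver

### 3.1 Algorithm

Let $n$ be the least power of two with $n\ge m+d$. Form $V\in\mathbb R^{n\times d}$ by stacking the rows $\mathbf v_i^\top$, the matrix $\sqrt{m\lambda}\,I$, and zero rows. Then $V^\top V=A$. We assume $\varepsilon<\|\mathbf b\|/\mu$, since otherwise $\mathbf 0$ is already an acceptable answer. Set

$$L=2\ln\frac{4nd}{\delta},\qquad \eta=\frac1{8L\operatorname{tr}A},\qquad \theta=\frac1{2n+8L\sqrt{d\kappa}},\qquad T=\Big\lceil\frac1\theta\ln\frac{4n\|\mathbf b\|^2}{\delta\mu^2\varepsilon^2}\Big\rceil.$$

---

**Algorithm 1: Single-Loop Quadratic Solver**

**Input:** $V$, $\mathbf b$, $\mu$, $\varepsilon$, $\delta$

1. Draw a diagonal matrix $D$ of independent uniform signs. Let $\mathbf a_1^\top,\dots,\mathbf a_n^\top$ be the rows of $H_nDV$.
2. Set $\mathbf x=\mathbf z=\mathbf 0\in\mathbb R^d$, $\ \mathbf s=\mathbf 0\in\mathbb R^n$ and $\mathbf r=-\mathbf b$.
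3. Repeat $T$ times, each time with a fresh uniform index $j\in\{1,\dots,n\}$:

$$\begin{aligned}
\mathbf y&\leftarrow(\mathbf x+\theta\mathbf z)/(1+\theta),&\Delta&\leftarrow\mathbf a_j^\top\mathbf y-s_j,\qquad \mathbf g\leftarrow\Delta\,\mathbf a_j+\mathbf r,\\
\mathbf x&\leftarrow\mathbf y-\eta\,\mathbf g,&\mathbf z&\leftarrow(1-\theta)\mathbf z+\theta\mathbf y-(\theta/\mu)\,\mathbf g,\\
s_j&\leftarrow s_j+\Delta,&\mathbf r&\leftarrow\mathbf r+\Delta\,\mathbf a_j/n.
\end{aligned}$$

**Output:** $\mathbf x$

---

The loop maintains $\mathbf r=\frac1n\sum_ks_k\mathbf a_k-\mathbf b$. For every choice of signs,

$$\frac1n\sum_{j=1}^n\mathbf a_j\mathbf a_j^\top=\frac1nV^\top DH_n^\top H_nDV=A.\tag{2}$$

### 3.2 Main Theorem

**Theorem 3.** *Let $A=\sum_{i=1}^m(\mathbf v_i\mathbf v_i^\top+\lambda I)$ with $\lambda\ge0$. Let $0<\mu\le\lambda_{\min}(A)$, $\delta\in(0,1)$ and $0<\varepsilon<\|\mathbf b\|/\mu$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\|\mathbf x-A^{-1}\mathbf b\|\le\varepsilon$. The algorithm always runs in time*

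$$O\Big(\Big(m+\sqrt{d\kappa}\,\log\frac{m+d}\delta\Big)\,d\,\log\frac{(m+d)\|\mathbf b\|}{\delta\mu\varepsilon}\Big).$$

*For $\mu=\lambda_{\min}(A)$, this is within the bound (1).*

The proof uses two lemmas.

**Lemma 4.** *With probability at least $1-\delta/2$ over $D$,*

$$\|\mathbf a_j\|^2\le L\operatorname{tr}A\quad\text{and}\quad\|\mathbf a_j\|_{A^{-1}}^2\le Ld\qquad\text{for all }j.\tag{3}$$

**Lemma 5.** *Suppose (3) holds, and define*

$$\Phi=\|\mathbf x-\mathbf x^*\|^2+\mu\|\mathbf z-\mathbf x^*\|_{A^{-1}}^2+\eta\sum_{k=1}^n(s_k-\mathbf a_k^\top\mathbf x^*)^2.$$

*Given the current state, the value $\Phi^+$ after one iteration satisfies $\mathbb E\,\Phi^+\le(1-\theta)\Phi$.*

**Proof of Theorem 3.** Fix signs for which (3) holds. Using $\mu A^{-1}\preceq I$, equation (2) and $\eta A\preceq I$, the initial potential satisfies

$$\Phi_0\le(2+n)\|\mathbf x^*\|^2\le2n\|\mathbf b\|^2/\mu^2.$$

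By Lemma 5 and Markov's inequality, the output satisfies

$$\Pr\big[\|\mathbf x-\mathbf x^*\|>\varepsilon\big]\le e^{-\theta T}\Phi_0/\varepsilon^2\le\delta/2.$$

Together with Lemma 4, the total failure probability is at most $\delta$.

*Running Time Analysis.* Computing $\operatorname{tr}A$ and $H_nDV$ takes $O(nd\log n)$ operations, and each of the $T$ iterations takes $O(d)$. Since $n\le2(m+d)$ and $d\le\sqrt{d\kappa}$, the stated time follows. For $\mu=\lambda_{\min}(A)$, Fact 2 gives $\sqrt{d\kappa}\le2(d+\sqrt{\hat\kappa d})$, which yields (1). ∎

It remains to prove the lemmas.

**Proof of Lemma 4.** Let $\mathbf q_1,\dots,\mathbf q_d$ be orthonormal eigenvectors of $A$, with eigenvalues $\sigma_1,\dots,\sigma_d$. The number

$$\mathbf a_j^\top\mathbf q_k=\sum_iD_{ii}(H_n)_{ji}(V\mathbf q_k)_i$$

is a sum of independent signs whose squared coefficients add up to $\|V\mathbf q_k\|^2=\sigma_k$. By Hoeffding's inequality and a union bound, $(\mathbf a_j^\top\mathbf q_k)^2\le L\sigma_k$ for all $j$ and $k$, except with probability at most $2nde^{-L/2}=\delta/2$. Summing over $k$ gives the first bound in (3). Dividing by $\sigma_k$ before summing gives the second. ∎

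**Proof of Lemma 5.** Subtract $\mathbf x^*$ from $\mathbf x,\mathbf y,\mathbf z$, and subtract $\mathbf a_k^\top\mathbf x^*$ from each $s_k$. The updates keep their form, and by (2) we now have $\mathbf r=\frac1n\sum_ks_k\mathbf a_k$. We may therefore assume $\mathbf b=\mathbf x^*=\mathbf 0$. Then

$$\mathbf g=(\mathbf a_j^\top\mathbf y)\,\mathbf a_j-\big(s_j\mathbf a_j-\mathbb E[s_j\mathbf a_j]\big),\qquad\mathbb E\,\mathbf g=A\mathbf y.$$

Put $\mathbf u=(1-\theta)\mathbf z+\theta\mathbf y$ and $M=\eta^2I+(\theta^2/\mu)A^{-1}$. Expanding $\mathbf x^+=\mathbf y-\eta\mathbf g$ and $\mathbf z^+=\mathbf u-(\theta/\mu)\mathbf g$ gives

$$\mathbb E\big[\|\mathbf x^+\|^2+\mu\|\mathbf z^+\|_{A^{-1}}^2\big]=\big(\|\mathbf y\|^2+\mu\|\mathbf u\|_{A^{-1}}^2-2\theta\,\mathbf u^\top\mathbf y\big)-2\eta\|\mathbf y\|_A^2+\mathbb E\|\mathbf g\|_M^2.\tag{4}$$

*Momentum.* Convexity and $\mu A^{-1}\preceq I$ give $\mu\|\mathbf u\|_{A^{-1}}^2\le(1-\theta)\mu\|\mathbf z\|_{A^{-1}}^2+\theta\|\mathbf y\|^2$. We also have $\mathbf u=\mathbf y-(1-\theta)(\mathbf y-\mathbf z)$ and $\mathbf x=\mathbf y+\theta(\mathbf y-\mathbf z)$. Hence

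$$\begin{aligned}
\|\mathbf y\|^2+\mu\|\mathbf u\|_{A^{-1}}^2-2\theta\,\mathbf u^\top\mathbf y
&\le(1-\theta)\big(\|\mathbf y\|^2+2\theta\,\mathbf y^\top(\mathbf y-\mathbf z)+\mu\|\mathbf z\|_{A^{-1}}^2\big)\\
&\le(1-\theta)\big(\|\mathbf x\|^2+\mu\|\mathbf z\|_{A^{-1}}^2\big).
\end{aligned}\tag{5}$$

*Noise.* By (3) and the choice of $\eta$ and $\theta$, every $k$ satisfies

$$\|\mathbf a_k\|_M^2\le\eta^2L\operatorname{tr}A+\frac{\theta^2Ld}{\mu}\le\frac\eta8+\frac\eta8=\frac\eta4.$$

Centering a random vector does not increase its second moment, so by (2),

$$\mathbb E\|\mathbf g\|_M^2\le2\,\mathbb E\|(\mathbf a_j^\top\mathbf y)\mathbf a_j\|_M^2+2\,\mathbb E\|s_j\mathbf a_j\|_M^2\le\frac\eta2\Big(\|\mathbf y\|_A^2+\frac{\|\mathbf s\|^2}n\Big).\tag{6}$$

*Table.* The iteration replaces $s_j$ by $\mathbf a_j^\top\mathbf y$, so

$$\eta\,\mathbb E\|\mathbf s^+\|^2=\eta\Big(1-\frac1n\Big)\|\mathbf s\|^2+\eta\|\mathbf y\|_A^2.\tag{7}$$

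Adding (4) and (7), and applying (5) and (6), we obtain

$$\mathbb E\,\Phi^+\le(1-\theta)\big(\|\mathbf x\|^2+\mu\|\mathbf z\|_{A^{-1}}^2\big)+\Big(1-\frac1{2n}\Big)\eta\|\mathbf s\|^2-\frac\eta2\|\mathbf y\|_A^2.$$

Since $\theta\le1/(2n)$, the right side is at most $(1-\theta)\Phi$. ∎
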